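\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Deterministic ensembles for Bayesian logistic regression]{Deterministic ensemble methods solve Bayesian logistic regression in quasi-polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{62F15, 65C05, 65D32, 68W25}
\keywords{Bayesian inference, Logistic regression, Deterministic particle methods, Moment matching, Derandomization, Affine invariance}

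\begin{abstract}
Deterministic ensemble Kalman samplers for logistic regression target a Gaussian approximation, whose bias does not vanish as the ensemble grows. We construct an affine invariant ensemble method that uses no randomness and has no such bias. For every data set of $N$ points in dimension $D$, it returns the Bayesian predictive probabilities and the log-evidence up to an error $\varepsilon$ at cost $\exp(O(B^2\log^4(NDB/\varepsilon)))$, where $B$ bounds the prior standard deviation of the logits. For large $B$, preconditioning with the Gaussian approximation gives the log-evidence per parameter to any fixed accuracy in time quasi-polynomial in $N$, $D$ and $B$. The same analysis yields deterministic quasi-polynomial approximation schemes for Ising models of spectral width less than one and for the $D$th root of the volume of a polytope.
\end{abstract}

\maketitle

\section{Introduction}

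Bayesian inference for a parameter $\theta\in\R^D$ combines a prior $\pi_{\rm prior}$ and a negative log-likelihood $\Psi$ into the posterior
\[
\dd\pi_{\rm post}=Z^{-1}e^{-\Psi}\,\dd\pi_{\rm prior},\qquad Z=\int e^{-\Psi}\,\dd\pi_{\rm prior}.
\]
Predictions are integrals against $\pi_{\rm post}$, and models are compared through the evidence $Z$. In high dimension one usually chooses between two kinds of method. Monte Carlo methods reach any accuracy, but only with high probability. Deterministic methods replace $\pi_{\rm post}$ by a simpler measure and accept the resulting bias.

Bhandari, Pidstrigach and Reich \cite{BPR} propose a method of the second kind for logistic regression and use it on the last layer of a neural network. They linearize the Langevin drift over an ensemble and replace the Brownian forcing by a deterministic term with the same effect on the first two moments. In the mean-field limit their ensemble is Gaussian.

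This raises the question of whether the noise can be removed by moment matching without giving up the true posterior. For targets known only through evaluations, the price of determinism is exponential in the dimension \cite{Elekes,BF,HNUW}. We prove that for logistic regression with a prior of moderate scale it is at most quasi-polynomial, whatever the data are.

\subsection{Classification and logistic regression}

The data are features $\phi^n\in\R^D$ with labels $d^n\in\{0,1\}$, $n=1,\dots,N$. With $\sigma(x)=1/(1+e^{-x})$ and $y_n(\theta)=\sigma(\ip{\theta}{\phi^n})$, the loss is
\[
\Psi(\theta)=-\sum_{n=1}^N\bigl\{d^n\log y_n(\theta)+(1-d^n)\log(1-y_n(\theta))\bigr\}.
\]
The prior is $\mathcal N(m_{\rm prior},P_{\rm prior})$. We write $\mu[f]=\int f\,\dd\mu$, so that the predictive probability at a new feature $\phi$ is
\[
p(\phi)=\pi_{\rm post}\bigl[\sigma(\ip{\cdot}{\phi})\bigr].
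\]
Apart from $N$ and $D$, the problem enters our bounds only through a number $B\ge1$ such that
\begin{equation}\label{eq:B}
\ip{\phi^n}{P_{\rm prior}\phi^n}\le B^2,\qquad n=1,\dots,N.
\end{equation}
This condition is affine invariant. In Gaussian process classification, $B^2$ is a bound on the diagonal of the kernel. For a last layer with bounded activations and prior variance of order $1/D$ per weight, $B$ is of order one. We make no assumption on the labels, on correlations between features, or on the ratio $N/D$.

\subsection{Literature review}

Affine invariant ensemble methods for logistic regression were developed in \cite{PR,BPR}, following the stochastic sampler of \cite{ALDI}. The main theorem of \cite{BPR} compares the finite ensemble with its Gaussian mean-field limit. The long-time convergence of this limit, which is a natural gradient flow for Gaussian variational inference, is studied in \cite{FR}.

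Gaussian approximations are known to be accurate when $N$ is large compared with $D$ \cite{DB,KR}. When $N$ and $D$ are proportional, exact asymptotic descriptions of the posterior are available for Gaussian features \cite{CLKZ,SS}. In none of these results can the error be made small for a given data set. For arbitrary data, prescribed accuracy is reached by randomized samplers \cite{DK,DCZ}.

Sparse grids and quasi-Monte Carlo rules have dimension-independent rates if the importance of the coordinates decays \cite{SchSch,SST}. There is no such decay under \eqref{eq:B}. Markov chains driven by deterministic sequences are consistent in fixed dimension \cite{CDO}. Cubature on Wiener space \cite{LV} matches moments of the noise on each time interval, and the number of paths is exponential in the number of intervals.

Deterministic algorithms for partition functions typically rest on zero-free regions or on decay of correlations in a sparse graph \cite{Barvinok,FGWWY,GS}. For random dense spin systems see \cite{BHLLR}. For the volume of a convex body given by an oracle, even a factor $(1+\eta)^D$ with small $\eta$ requires exponential time; see \cite{Elekes,BF,DV}.

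Two ingredients of our method are taken from earlier work. Sums of independent copies of a Gaussian vector with limited independence, analysed by exchanging one copy at a time, are due to Kane \cite{Kane11,Kane15}, who used them for polynomial threshold functions; see also \cite{KM}. Control of higher derivatives of the logistic loss by its Hessian goes back to Bach \cite{Bach}.

\subsection{Outline and contribution}

Theorem \ref{thm:logistic} shows that a deterministic ensemble of quasi-polynomial size reproduces $p$ and $Z$ to inverse polynomial accuracy whenever $B$ is polylogarithmic. To our knowledge, no deterministic algorithm with cost subexponential in $\min(N,D)$ was known for this task, even for $B=1$. Theorem \ref{thm:scale} treats large $B$ at lower accuracy, with the equilibrium of \cite{BPR} as a preconditioner. The main new step is Proposition \ref{prop:local}. It states that an entire Langevin trajectory responds to a small perturbation of every noise coordinate like a polynomial of logarithmic degree.

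Section \ref{sec:methods} describes the particle systems and Section \ref{sec:theory} states the results. Section \ref{sec:alg} discusses implementation. Section \ref{sec:appl} gives applications to neural networks, Ising models and polytopes. The main proofs are in the appendices. The results concern worst-case complexity, and the ensemble sizes they prescribe are far too large for practical use.

\section{Dynamical system formulations}\label{sec:methods}

\subsection{The second-order sampler and its bias}

The mean-field equilibrium of the deterministic sampler of \cite{BPR} is the Gaussian $\mu_*=\mathcal N(m_*,P_*)$ with
\begin{equation}\label{eq:equil}
m_*=m_{\rm prior}-P_{\rm prior}\,\mu_*[\nabla\Psi],\qquad P_*^{-1}=P_{\rm prior}^{-1}+\mu_*[\nabla^2\Psi].
\end{equation}
These are the stationarity conditions for minimizing $\mathrm{KL}(\mu\,\|\,\pi_{\rm post})$ over Gaussians $\mu$. In high dimension the small errors made at individual observations can add up, so that $\mu_*$ confidently predicts the wrong class.

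\begin{proposition}\label{prop:bias}
For every $\eta>0$ there are a prior with $P_{\rm prior}=I$, a data set with $|\phi^n|=1$ and a unit vector $\phi$ such that $p(\phi)\ge1-\eta$ and $\mu_*[\sigma(\ip{\cdot}{\phi})]\le\eta$.
\end{proposition}

The proof is in Appendix \ref{app:bias}.

\subsection{Deterministic higher-order sampler}

We keep the nonlinear drift and match more moments of the forcing. Fix a step-size $h$, a number of steps $K$, an order $R$, a number of copies $L$ and a prime $Q>DK$. Let $z:(0,1)\to\R$ be the quantile function of the standard normal law.

There is one particle $j$ for each $L$-tuple $(f_1,\dots,f_L)$ of polynomials of degree less than $3R$ with coefficients in $\mathbb Z_Q=\{0,\dots,Q-1\}$. Hence
\[
J=Q^{3RL}.
\]
The forcing of this particle is the vector $\xi^j\in\R^{DK}$ with entries
\begin{equation}\label{eq:forcing}
\xi^j(\nu)=\frac1{\sqrt L}\sum_{i=1}^L z\Bigl(\frac{f_i(\nu)+1/2}{Q}\Bigr),\qquad \nu=1,\dots,DK,
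\end{equation}
where $f_i(\nu)$ is evaluated modulo $Q$. We cut $\xi^j$ into consecutive pieces $\xi^j_0,\dots,\xi^j_{K-1}\in\R^D$. Note that each of the $L$ summands acts on all time steps at once, and that \eqref{eq:forcing} does not depend on the data.

Let $SS^{\rm T}=P_{\rm prior}$ and $s\in[0,1]$. Starting from $\theta^j_0=m_{\rm prior}$, we set
\begin{equation}\label{eq:scheme}
\theta^j_{k+1}=\theta^j_k-h\bigl(\theta^j_k-m_{\rm prior}+sP_{\rm prior}\nabla\Psi(\theta^j_k)\bigr)+\sqrt{2h}\,S\xi^j_k .
\end{equation}
We denote the empirical measure of $\theta^1_K,\dots,\theta^J_K$ by $\mu^s$. Predictions are made with $\mu^1$.

\begin{remark}
The scheme is affine invariant. If the problem is rewritten in the variable $A\theta+b$ and $S$ is replaced by $AS$, then every particle $\theta^j_k$ is replaced by $A\theta^j_k+b$.
\end{remark}

\subsection{Homotopy for the evidence}

The measures $\dd\pi_s\propto e^{-s\Psi}\dd\pi_{\rm prior}$ connect the prior to the posterior, and $\log Z=-\int_0^1\pi_s[\Psi]\,\dd s$. For a number of nodes $n_*$ we therefore define
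\begin{equation}\label{eq:Zhat}
\log\widehat Z=-\frac1{n_*}\sum_{i=1}^{n_*}\mu^{i/n_*}[\Psi].
\end{equation}

\section{Theoretical results on deterministic ensembles}\label{sec:theory}

Throughout, $C$ and the constants in $O(\cdot)$ are absolute.

\subsection{Analysing the potential}

After the substitution $\theta\mapsto m_{\rm prior}+S\theta$, the density of $\pi_s$ is proportional to $e^{-V_s}$ with
\begin{equation}\label{eq:white}
V_s(\theta)=\frac12|\theta|^2+s\sum_{n=1}^N\log\bigl(1+e^{b_n+\ip{a_n}{\theta}}\bigr),\qquad |a_n|\le B.
\end{equation}
Here $a_n=(1-2d^n)S^{\rm T}\phi^n$ and $b_n=(1-2d^n)\ip{m_{\rm prior}}{\phi^n}$. All our results hold for arbitrary offsets $b_n\in\R$. The scheme \eqref{eq:scheme} becomes
\begin{equation}\label{eq:euler}
\theta_{k+1}=\theta_k-h\nabla V(\theta_k)+\sqrt{2h}\,\xi_k,\qquad\theta_0=0,
\end{equation}
with $V=V_s$. We write $\theta_k(\xi)$ for its solution.

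We now isolate the properties of $V_s$ that the proof uses. Let $\cA\subset\R^D$ be a set of at most $M$ vectors of length at most $B$ which contains the coordinate vectors. Put
\[
|u|_\cA=\max_{a\in\cA}|\ip au|,\qquad\text{so that}\qquad D^{-1/2}|u|\le|u|_\cA\le B|u|.
\]
Whenever we list the elements of $\cA$, the coordinate vectors are understood to be added. For a matrix $H\succeq0$ let $|u|_H^2=\ip u{Hu}$.

\begin{definition}
A smooth function $V$ is \emph{regular} with constant $\Lambda\ge1$ if $|\nabla V(0)|\le\Lambda$ and, at every $\theta$, the Hessian $H=\nabla^2V(\theta)$ satisfies $I\preceq H\preceq\Lambda I$ and
\begin{equation}\label{eq:regular}
\bigl|\nabla^{l+1}V(\theta)[v,u_1,\dots,u_l]\bigr|\le l!\,|v|_H\,|u_1|_H\prod_{i=2}^l|u_i|_\cA,\qquad l\ge2.
\end{equation}
A smooth map $F$ from $\R^D$ to a Euclidean space is an \emph{observable} if, at every $\theta$,
\begin{equation}\label{eq:obs}
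\bigl|\nabla^lF(\theta)[u_1,\dots,u_l]\bigr|\le l!\prod_{i=1}^l|u_i|_\cA,\qquad l\ge1.
\end{equation}
\end{definition}

Both properties are preserved when $\cA$ is enlarged. Observables are $B$-Lipschitz.

\begin{lemma}\label{lem:lse}
Let $\psi(\theta)=\log\sum_ce^{b_c+\ip{a_c}{\theta}}$, where the sum is finite, and let $p_c(\theta)=e^{b_c+\ip{a_c}{\theta}-\psi(\theta)}$. Suppose that $2|\ip{a_c}u|\le|u|_\cA$ for all $c$ and $u$. Then $\psi$ and all $p_c$ are observables, and $\psi$ satisfies \eqref{eq:regular} with $H=\nabla^2\psi(\theta)$.
\end{lemma}

\begin{proof}
We have $\partial_up_c=\sum_{c'}p_cp_{c'}\ip{a_c-a_{c'}}u$, and each inner product is at most $|u|_\cA$ in absolute value. Since $\sum_{c'}p_{c'}=1$, induction on $l$ gives
\[
\bigl|\nabla^l(p_{c_1}\cdots p_{c_k})[u_1,\dots,u_l]\bigr|\le k(k+1)\cdots(k+l-1)\,p_{c_1}\cdots p_{c_k}\prod_{i=1}^l|u_i|_\cA .
\]
The case $k=1$ and the identity $\partial_u\psi=\sum_cp_c\ip{a_c}u$ give the first claim. For the second, differentiate
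\[
\nabla^2\psi[v,u_1]=\frac12\sum_{c,c'}p_cp_{c'}\ip{a_c-a_{c'}}v\ip{a_c-a_{c'}}{u_1}
\]
a further $l-1$ times, and use the case $k=2$ and the Cauchy--Schwarz inequality.
\end{proof}

We apply the lemma to each summand of \eqref{eq:white} and use Cauchy--Schwarz in $n$. This shows that every $V_s$ is regular for $\cA=\{2a_1,\dots,2a_N\}$ and $\Lambda=1+NB^2$, and that $\Psi/\Lambda$ is an observable.

\subsection{Statement of results}

Our main theorem is the following.

\begin{theorem}\label{thm:logistic}
Let $\varepsilon\in(0,1/2]$. The parameters $h,K,R,L,Q,n_*$ can be chosen as explicit functions of $N,D,B,\varepsilon$ such that, for every Gaussian prior and every data set satisfying \eqref{eq:B},
\[
\sup_{\ip{\phi}{P_{\rm prior}\phi}\le B^2}\bigl|\mu^1[\sigma(\ip{\cdot}{\phi})]-p(\phi)\bigr|\le\varepsilon
\qquad\text{and}\qquad|\log\widehat Z-\log Z|\le\varepsilon .
\]
The ensemble size and the total number of operations are at most
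\[
\exp\bigl(CB^2\log^4(4NDB/\varepsilon)\bigr).
\]
\end{theorem}

Theorem \ref{thm:logistic} is a special case of the next result. For a test feature $\phi$ we add $2S^{\rm T}\phi$ to $\cA$, which makes the sigmoid an observable by Lemma \ref{lem:lse}. We then take $M=N+D+1$ and replace $B$ by $2B$. The bound is uniform in $\phi$ because the ensemble does not depend on $\cA$.

\begin{theorem}\label{thm:general}
Let $\varepsilon\in(0,1/2]$ and $\cL=\log(4MB\Lambda/\varepsilon)$.
\begin{enumerate}
\item[(a)] There are parameters depending only on $D,M,B,\Lambda,\varepsilon$, with $K\le e^{C\cL}$ and $J\le\exp(CB^2\cL^4)$, such that for every $\cA$, every regular $V$ and every real-valued observable $F$,
\[
\Bigl|\frac1J\sum_{j=1}^JF(\theta_K(\xi^j))-\pi[F]\Bigr|\le\varepsilon,\qquad\pi\propto e^{-V}.
\]
\item[(b)] Suppose that $V_s=V_0+s\Psi$ is regular for all $s\in[0,1]$ and that $\Psi/\Lambda$ is an observable. Then \eqref{eq:Zhat}, with $n_*=\lceil B^2\Lambda^2/\varepsilon\rceil$ and tolerance $\varepsilon/(2\Lambda)$ in (a), approximates $\log\int e^{-V_1}-\log\int e^{-V_0}$ up to $\varepsilon$.
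\end{enumerate}
\end{theorem}

\begin{proof}[Proof (sketch)]
With Gaussian $\xi$, the recursion \eqref{eq:euler} is the unadjusted Langevin algorithm, which is accurate after $e^{O(\cL)}$ steps. Write $\xi=\delta(X_1+\dots+X_L)$ with $\delta=L^{-1/2}$ and independent standard Gaussians $X_i$. We exchange the $X_i$, one at a time, for vectors with the same moments up to order $3R$. An exchange is harmless if $x\mapsto F(\theta_K(y+\delta x))$ is close to a polynomial of degree $R$ for every $y$.

A Taylor expansion at $x=0$ does not show this. The perturbation $\delta x$ has length about $\delta\sqrt{DK}\gg1$, and its second-order effects can add up as in Proposition \ref{prop:bias}. However, what adds up is a shift of the mean. We therefore split the trajectory into mean and deviations, and expand only the deviations. Every term of this expansion is centred, so a Poincar\'e inequality bounds its $\cA$-norm by the operator norm of its Jacobian. An energy estimate bounds this operator norm by the terms of lower order. The two bounds close if $\delta$ is at most a small multiple of $1/(B\cL)$.

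Thus $L=O(B^2\cL^2)$ and $R,\log Q=O(\cL)$ suffice. The full proof is in Appendix \ref{app:general}.
\end{proof}

The precise form of the polynomial approximation is as follows. Let $\gamma$ be the standard Gaussian measure on $\R^{DK}$.

\begin{proposition}\label{prop:local}
Let $V$ be regular, $F$ a real-valued observable, $h\le1/(2\Lambda)$ and $R\ge1$. Put $q=R\max\{6,\log(KM)\}$ and let $0<\delta\le(2\cdot10^4B\sqrt q)^{-1}$. Then for every $y\in\R^{DK}$ there are polynomials $\Pi$ and $\rho$ of degree at most $3R$ such that
\[
|F(\theta_K(y+\delta x))-\Pi(x)|\le\rho(x)\quad\text{for all }x\in\R^{DK},\qquad\gamma[\rho]\le3BK^3M^2\,2^{-R}.
\]
\end{proposition}

The proof is in Appendix \ref{app:local}. It matters that the error bound holds pointwise and is itself a polynomial. Its mean is then the same under every law that matches the Gaussian moments.

The last result removes the factor $B^2$ from the exponent, at the price of an error proportional to $D$. It covers vague priors and nearly hard classification constraints.

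\begin{theorem}\label{thm:scale}
There is a deterministic algorithm that, given a problem satisfying \eqref{eq:B} and $\eta\in(0,1/2]$, computes $\log Z$ up to an error $\eta D$ in
\[
\exp\bigl(C\eta^{-5}\log^8(4NDB/\eta)\bigr)
\]
operations.
\end{theorem}

The algorithm works in the coordinates in which the equilibrium \eqref{eq:equil} is standard normal. There the potential can be smoothed and made strongly convex at a cost of $O(\eta D)$ in $\log Z$, after which Theorem \ref{thm:general} applies. The proof is in Appendix \ref{app:scale}.

\section{Algorithmic implementation}\label{sec:alg}

Algorithm 1 summarizes the method of Theorem \ref{thm:logistic}.

\medskip
\noindent\begin{tabular}{p{0.96\linewidth}}
\hline
\textbf{Algorithm 1: Deterministic higher-order sampler}\\
\hline
\textbf{Inputs:} data, prior, test features, and the parameters of Appendix \ref{app:general}.\\
\textbf{for} $s=1/n_*,2/n_*,\dots,1$ and each tuple $(f_1,\dots,f_L)$ \textbf{do:}\\
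\quad i. Compute the forcing \eqref{eq:forcing}.\\
\quad ii. Take $K$ steps of \eqref{eq:scheme}.\\
\quad iii. Add $\Psi(\theta^j_K)$ to a running sum. If $s=1$, do the same with $\sigma(\ip{\theta^j_K}{\phi})$ for each test feature.\\
\textbf{end for}\\
\textbf{Output:} the averaged predictions and the estimate \eqref{eq:Zhat}.\\
\hline
\end{tabular}
\medskip

The particles can be processed one after another, so the memory requirement is polynomial. We count arithmetic operations and evaluations of standard functions. Each step of \eqref{eq:euler} is a $1$-Lipschitz map, so rounding errors grow at most linearly in $k$. In the coordinates \eqref{eq:white} it therefore suffices to evaluate the forcing, the gradient and the observable up to an absolute error $e^{-C\cL}$.

\begin{remark}
For a given list of $n$ test features, the final ensemble can be reduced deterministically to $\lceil\log(2n)/(2\varepsilon^2)\rceil$ particles, with an additional error $\varepsilon$. Let $F_1,\dots,F_n$ be the corresponding sigmoids. Select particles one at a time so as to minimize $\sum_i\cosh\bigl(4\varepsilon\sum_{j\text{ selected}}(F_i(\theta_K^j)-\mu^1[F_i])\bigr)$. By Hoeffding's lemma each selection multiplies this sum by at most $e^{2\varepsilon^2}$, which gives the claim.
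\end{remark}

\section{Applications}\label{sec:appl}

\subsection{Bayesian logistic regression in neural networks}

In the last-layer approach of \cite{BPR}, the features $\phi(x)$ are produced by a trained network. Theorem \ref{thm:logistic} holds for all data sets, so it does not matter that this network was fitted to the same data. The softmax loss is also of the form treated in Lemma \ref{lem:lse}. The theorem therefore extends to several classes, and their number enters only inside the logarithm.

For ReLU networks, $|\phi(x)|$ can be arbitrarily large away from the training data. Such inputs can be handled at the same cost.

\begin{corollary}
Under \eqref{eq:B}, for any given $\phi\in\R^D$, the probability $p(\phi)$ can be computed deterministically up to $\varepsilon$ in $\exp(CB^2\log^4(4NDB/\varepsilon))$ operations.
\end{corollary}

\begin{proof}
In the coordinates \eqref{eq:white}, $p(\phi)$ is the mean of a monotone $[0,1]$-valued function of $t=\ip v\theta$ for some unit vector $v$. It suffices to approximate the distribution function of $t$ uniformly.

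The density of $t$ is proportional to $f(t)=e^{-t^2/2}Z(t)$. Here $Z(t)$ is the evidence of a model \eqref{eq:white} on $v^\perp$, with projected vectors $a_n$ and offsets $b_n+t\ip{a_n}v$. Theorem \ref{thm:logistic} evaluates it up to a factor $e^{\pm\varepsilon}$.

The variable $t$ has mean at most $NB$ in absolute value, because $\pi_1[\nabla V_1]=0$, and variance at most $1$. Hence $[-T,T]$ has mass at least $1-\varepsilon$ for $T=NB+\varepsilon^{-1/2}$. On this interval $|(\log f)'|\le2T$. Divide it into cells of length about $\varepsilon/T$. Each cell has mass $O(\varepsilon)$, and $f$ varies on it by a factor $e^{O(\varepsilon)}$. One evaluation per cell thus gives the distribution function up to $O(\varepsilon)$. Finally, rescale $\varepsilon$.
\end{proof}

\subsection{Ising models and polytopes}

Ising models whose interaction matrix has spectral width less than one can be sampled in polynomial time \cite{EKZ}. Combining Theorem \ref{thm:general} with the Gaussian representation used in \cite{BB} gives a deterministic counterpart. The matrix need not be sparse or random.

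\begin{corollary}
Let $A\in\R^{N\times N}$ be symmetric with $\lambda_{\max}(A)-\lambda_{\min}(A)\le1-\alpha$, where $\alpha\in(0,1)$, and let $b\in\R^N$. Then $\sum_{x\in\{\pm1\}^N}\exp(\frac12\ip x{Ax}+\ip bx)$ can be computed deterministically up to a factor $e^{\pm\varepsilon}$ in $\exp(C\alpha^{-3}\log^4(4N/(\alpha\varepsilon)))$ operations.
\end{corollary}

\begin{proof}
Adding a multiple of $I$ to $A$ changes the sum by a known factor, so assume $0\preceq A\preceq(1-\alpha)I$. Let $a_n$ be the columns of $(A/\alpha)^{1/2}$ and put $\psi_n(\theta)=\log(2\cosh(b_n+\ip{a_n}\theta))$. The sum equals the mean of $\exp(\sum_n\psi_n)$ under $\mathcal N(0,\alpha I)$.

Let $V_s=|\theta|^2/(2\alpha)-s\sum_n\psi_n$. Since $0\preceq\sum_n\nabla^2\psi_n\preceq A/\alpha$, we have $I\preceq\nabla^2V_s\preceq I/\alpha$ and $\sum_n\nabla^2\psi_n\preceq\nabla^2V_s/\alpha$. By Lemma \ref{lem:lse}, Theorem \ref{thm:general}(b) applies with $\cA=\{2a_n/\alpha\}_n$, $B=2\alpha^{-3/2}$ and $\Lambda=N/\alpha$.
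\end{proof}

Steep logistic factors approximate linear constraints. Theorem \ref{thm:scale} therefore gives, for explicit polytopes, an accuracy that requires exponential time in the oracle model.

\begin{corollary}
Let $\mathcal P\subset\R^D$ be a bounded, full-dimensional polytope given by $N$ rational inequalities, and let $\eta\in(0,1/2]$. After polynomial-time preprocessing, $\operatorname{vol}(\mathcal P)^{1/D}$ can be computed deterministically up to a factor $e^{\pm\eta}$ in $\exp(C\eta^{-5}\log^8(4N/\eta))$ operations.
\end{corollary}

\begin{proof}
By \cite[Theorem 4.6.1]{GLS}, one can find in polynomial time an affine map after which $\mathcal P$ contains the unit ball and lies in the concentric ball of radius $r=\sqrt D(D+1)$. Then $\mathcal P=\{\theta:\ip{a_n}\theta\le1\text{ for all }n\}$ with $|a_n|\le1$. Put $\beta=(D+\log(2N/\eta))/\eta$ and
\[
V(\theta)=\frac{\eta|\theta|^2}{2r^2}+\sum_{n=1}^N\log\bigl(1+e^{\beta(\ip{a_n}\theta-1)}\bigr).
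\]
We have $V\le\eta$ on $(1-\eta)\mathcal P$, and $\{V\le t\}\subset(1+t/\beta)\mathcal P$ for $t\ge0$. Therefore
\[
(1-\eta)^De^{-\eta}\le\frac{\int e^{-V}}{\operatorname{vol}(\mathcal P)}\le\int_0^\infty(1+t/\beta)^De^{-t}\,\dd t\le\frac1{1-\eta}.
\]
After rescaling, $V$ has the form \eqref{eq:white} with $B=\beta r/\sqrt\eta$. Apply Theorem \ref{thm:scale}, use $N>D$, and rescale $\eta$.
\end{proof}

\section{Conclusions}

A deterministic ensemble method for logistic regression does not have to stop at a Gaussian approximation. If the forcing is a sum of $O(B^2\cL^2)$ terms, each matching $O(\cL)$ Gaussian moments, then the ensemble reproduces the Bayesian predictions and the evidence for every data set.

Two questions remain open. The first is whether polynomial cost is possible. The second is whether the accuracy of Theorem \ref{thm:logistic} can be combined with the dependence on $B$ of Theorem \ref{thm:scale}. This would give a deterministic quasi-polynomial approximation scheme for the volume of a polytope itself.

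\appendix

\section{Preliminary lemmas}

We use the following known facts.

\begin{enumerate}
\item[(F1)] \cite[Theorem 2.2]{Pisier} If $f$ is a polynomial with $\gamma[f]=0$ and $p\ge2$, then $\|f\|_{L^p(\gamma)}\le2\sqrt p\,\bigl\||\nabla f|\bigr\|_{L^p(\gamma)}$.
\item[(F2)] \cite[Theorem 1]{DK} If $I\preceq\nabla^2V\preceq\Lambda I$, $h\le2/(1+\Lambda)$ and $\xi\sim\gamma$, then the law $\nu_K$ of $\theta_K(\xi)$ satisfies
\[
\mathcal W_2(\nu_K,\pi)\le(1-h)^K\pi[|\theta|^2]^{1/2}+1.65\,\Lambda\sqrt{hD},
\]
where $\pi\propto e^{-V}$ and $\mathcal W_2$ is the $2$-Wasserstein distance.
\item[(F3)] \cite{BL} If $\nabla^2V\succeq\lambda I$ with $\lambda>0$, then $\operatorname{Var}_\pi(f)\le\lambda^{-1}\pi[|\nabla f|^2]$.
\item[(F4)] \cite[Theorem 5.22]{LoVe} A real random variable with a log-concave density satisfies $(\E X^2)^{1/2}\le4\E|X|$.
\end{enumerate}

If $V$ is as in (F2) and $\theta_{\min}$ is its minimizer, integration by parts gives $\pi[\ip{\nabla V}{\theta-\theta_{\min}}]=D$. Hence
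\begin{equation}\label{eq:ibp}
\pi[V]\le\min V+D,\qquad\pi[|\theta-\theta_{\min}|^2]\le D .
\end{equation}

The first lemma is an energy estimate. Its constant depends on neither $\Lambda$ nor $K$.

\begin{lemma}\label{lem:energy}
Let $I\preceq H_k\preceq\Lambda I$ and $h\Lambda\le1/2$. If $u_0=0$ and $u_{k+1}=(I-hH_k)u_k+\sqrt h\,f_k$ for $0\le k<K$, then
\[
\|u\|_*:=\max\Bigl\{\max_{k\le K}|u_k|,\ \Bigl(h\sum_{k<K}|u_k|_{H_k}^2\Bigr)^{1/2}\Bigr\}\le3\Bigl(\sum_{k<K}|f_k|^2_{H_k^{-1}}\Bigr)^{1/2}.
\]
\end{lemma}

\begin{proof}
We have $2h^2|H_ku_k|^2\le h|u_k|_{H_k}^2$ and $2h|f_k|^2\le|f_k|^2_{H_k^{-1}}$. Therefore
\begin{align*}
|u_{k+1}|^2&=|u_k|^2-2h|u_k|^2_{H_k}+2\sqrt h\ip{u_k}{f_k}+|\sqrt hf_k-hH_ku_k|^2\\
&\le|u_k|^2-h|u_k|_{H_k}^2+2\sqrt h\,|u_k|_{H_k}|f_k|_{H_k^{-1}}+|f_k|^2_{H_k^{-1}}\\
&\le|u_k|^2-\tfrac h2|u_k|_{H_k}^2+3|f_k|^2_{H_k^{-1}} .
\end{align*}
Summing over $k$ gives the claim.
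\end{proof}

The second lemma is a Taylor formula whose remainder bound holds for arguments of any size. Sums over $r_1+\dots+r_l=r$ run over ordered tuples of positive integers.

\begin{lemma}\label{lem:taylor}
Let $F$ be an observable, let $\theta,c_1,\dots,c_R\in\R^D$ and put $Y=\max_r|c_r|_\cA^{1/r}$. Define
\[
F_r=\sum_{l=1}^r\frac1{l!}\sum_{r_1+\dots+r_l=r}\nabla^lF(\theta)[c_{r_1},\dots,c_{r_l}].
\]
Then
\[
\Bigl|F\Bigl(\theta+\sum_{r=1}^Rc_r\Bigr)-F(\theta)-\sum_{r=1}^RF_r\Bigr|\le(4Y)^{R+1}.
\]
\end{lemma}

\begin{proof}
Set $c_r=0$ for $r>R$. The sum defining $F_r$ has $2^{r-1}$ terms, each of norm at most $Y^r$.

If $Y\le1/4$, then $|\sum_rc_r|_\cA\le1/3$. By \eqref{eq:obs}, the Taylor series of $F$ at $\theta$ converges to $F(\theta+\sum_rc_r)$. By absolute convergence it can be rearranged as $F(\theta)+\sum_{r\ge1}F_r$. The remainder is at most $\sum_{r>R}2^{r-1}Y^r\le(2Y)^{R+1}$.

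If $Y>1/4$, we use that $F$ is $1$-Lipschitz for $|\cdot|_\cA$. The remainder is then at most
\[
\sum_{r=1}^R(1+2^{r-1})Y^r\le(4Y)^R\sum_{r\ge1}(4^{-r}+2^{-r-1})\le(4Y)^{R+1}.\qedhere
\]
\end{proof}

\section{Notation for the proofs}

\begin{enumerate}
\item $\|\cdot\|_p$ is the norm of $L^p(\gamma)$ in the variable $x=(x_0,\dots,x_{K-1})\in\R^{DK}$.
\item $\partial_v$ is the derivative with respect to $x$ in the direction $v\in\R^{DK}$.
\item $G(\theta)=\theta-h\nabla V(\theta)$. For regular $V$ and $h\Lambda\le1/2$ this map is $1$-Lipschitz.
\item The lower index $k$ denotes time, and the upper index $(r)$ denotes the order in an expansion.
\end{enumerate}

\section{Proofs for the deterministic higher-order sampler}

\subsection{Polynomial approximation of the deviations}\label{app:local}

\begin{proof}[Proof of Proposition \ref{prop:local}]
Fix $y$ and regard $\theta_k=\theta_k(y+\delta x)$ as a function of $x$. It is Lipschitz, so the mean trajectory
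\[
m_k=\gamma[\theta_k]
\]
is well defined. Put $H_k=\nabla^2V(m_k)$. Neither $m_k$ nor $H_k$ depends on $x$.

\smallskip
\textbf{Step 1: the centred expansion.} For $r=1,\dots,R$ define $u^{(r)}_k(x)$ by $u^{(r)}_0=0$ and
\begin{equation}\label{eq:hier}
\begin{aligned}
u^{(1)}_{k+1}&=(I-hH_k)u^{(1)}_k+\sqrt{2h}\,x_k,\\
u^{(r)}_{k+1}&=(I-hH_k)u^{(r)}_k-h\bigl(w^{(r)}_k-\gamma[w^{(r)}_k]\bigr),\qquad r\ge2,
\end{aligned}
\end{equation}
where
\[
w^{(r)}_k=\sum_{l=2}^r\frac1{l!}\sum_{r_1+\dots+r_l=r}\nabla^{l+1}V(m_k)\bigl[\,\cdot\,,u^{(r_1)}_k,\dots,u^{(r_l)}_k\bigr]\in\R^D .
\]
By induction, $u^{(r)}_k$ is a polynomial of degree at most $r$ with $\gamma[u^{(r)}_k]=0$.

\smallskip
\textbf{Step 2: moment bounds.} Put
\[
U_r(x)=\max_{1\le k\le K}|u^{(r)}_k(x)|_\cA,\qquad\Gamma_r(x)=\sup_{|v|=1}\|\partial_vu^{(r)}(x)\|_* .
\]
We first bound $\Gamma_r$. Differentiating \eqref{eq:hier} removes the constants $\gamma[w_k^{(r)}]$. Lemma \ref{lem:energy} gives $\Gamma_1\le3\sqrt2\le5$. For $r\ge2$, the symmetry of $\nabla^{l+1}V$ and \eqref{eq:regular} yield
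\[
|\partial_vw^{(r)}_k|_{H_k^{-1}}\le\sum_{l=2}^rl\sum_{r_1+\dots+r_l=r}|\partial_vu^{(r_1)}_k|_{H_k}\,U_{r_2}\cdots U_{r_l}.
\]
We apply Lemma \ref{lem:energy} with $f_k=-\sqrt h\,\partial_vw_k^{(r)}$ and the triangle inequality in $\ell^2$. For every $x$ this gives
\begin{equation}\label{eq:gamma}
\Gamma_r\le3\sum_{l=2}^rl\sum_{r_1+\dots+r_l=r}\Gamma_{r_1}U_{r_2}\cdots U_{r_l}.
\end{equation}

Next we bound $U_r$. Each of the at most $KM$ polynomials $\ip a{u^{(r)}_k}$, $a\in\cA$, is centred and has gradient of length at most $B\Gamma_r$. We use (F1) with $p=q/r\ge\max\{6,\log(KM)\}$ and obtain
\begin{equation}\label{eq:U}
\|U_r\|_{q/r}\le(KM)^{r/q}\,2\sqrt q\,B\,\|\Gamma_r\|_{q/r}\le\beta_r,\qquad\beta_r:=6B\sqrt q\,\|\Gamma_r\|_{q/r}.
\end{equation}
H\"older's inequality with exponents $q/r_1,\dots,q/r_l$ turns \eqref{eq:gamma} and \eqref{eq:U} into
\[
\beta_1\le30B\sqrt q,\qquad\beta_r\le3\sum_{l=2}^rl\sum_{r_1+\dots+r_l=r}\beta_{r_1}\cdots\beta_{r_l}.
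\]
Let $t=(1200B\sqrt q)^{-1}$ and $\Sigma_r=\sum_{i\le r}t^i\beta_i$. Then $\Sigma_1\le1/40$ and
\[
\Sigma_r\le\frac1{40}+3\sum_{l\ge2}l\,\Sigma_{r-1}^l .
\]
Since $3\sum_{l\ge2}l\,20^{-l}<1/40$, induction gives $\Sigma_r\le1/20$ for all $r\le R$. In particular,
\begin{equation}\label{eq:moment}
\|t^rU_r\|_{q/r}\le1,\qquad r=1,\dots,R.
\end{equation}

\smallskip
\textbf{Step 3: a polynomial bound for the remainders.} Let $p_r$ be the least even integer with $rp_r\ge R+1$. Then $rp_r\le3R$. Define
\[
\rho_0=4^{-R}\Bigl(1+\sum_{r=1}^R\sum_{k=1}^K\sum_{a\in\cA}\bigl(t^r\ip a{u^{(r)}_k}\bigr)^{p_r}\Bigr).
\]
This is a positive polynomial of degree at most $3R$. Since $2p_r\le q/r$, the bound \eqref{eq:moment} shows that every term in the triple sum has $L^2$ norm at most $1$. Thus
\begin{equation}\label{eq:rho0}
\|\rho_0\|_2\le4^{-R}(1+RKM)\le KM\,2^{-R}.
\end{equation}
We will apply Lemma \ref{lem:taylor} at $m_k$ with $c_r=\delta^ru^{(r)}_k(x)$. Because $\delta\le t/16$, its remainder bound satisfies
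\begin{equation}\label{eq:Y}
(4Y)^{R+1}\le4^{-R}\max_{r\le R}(t^rU_r)^{(R+1)/r}\le\rho_0(x)
\end{equation}
for all $k$ and all $x$.

\smallskip
\textbf{Step 4: comparison with the true trajectory.} Let $\tilde\theta_k=m_k+\sum_{r\le R}\delta^ru^{(r)}_k$. By regularity and $|u|\le\sqrt D|u|_\cA$, the map $\nabla V/(\Lambda\sqrt D)$ is an observable. Lemma \ref{lem:taylor} and \eqref{eq:Y} give
\[
\nabla V(\tilde\theta_k)=\nabla V(m_k)+H_k(\tilde\theta_k-m_k)+\sum_{r=2}^R\delta^rw^{(r)}_k+e_k,\qquad h|e_k|\le\sqrt D\,\rho_0 .
\]
We multiply \eqref{eq:hier} by $\delta^r$, sum over $r$ and insert this identity. The result is
\[
\tilde\theta_{k+1}=G(\tilde\theta_k)+\sqrt{2h}\,(y_k+\delta x_k)+he_k+\kappa_k,
\]
where $\kappa_k\in\R^D$ collects terms that do not depend on $x$. Hence $\Delta_k=\tilde\theta_k-\theta_k$ satisfies $\Delta_0=0$ and
\begin{equation}\label{eq:Delta}
\Delta_{k+1}=E_k+\kappa_k,\qquad E_k=G(\tilde\theta_k)-G(\theta_k)+he_k,\qquad|E_k|\le|\Delta_k|+\sqrt D\,\rho_0 .
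\end{equation}
Both $\tilde\theta_{k+1}$ and $\theta_{k+1}$ have mean $m_{k+1}$, so $\kappa_k=-\gamma[E_k]$. It follows that $\|\Delta_{k+1}\|_2$ and $|\kappa_k|$ are both at most $\|E_k\|_2\le\|\Delta_k\|_2+\sqrt D\|\rho_0\|_2$. By induction, $|\kappa_k|\le K\sqrt D\|\rho_0\|_2$ for $k<K$. Returning to \eqref{eq:Delta}, we obtain the pointwise bound
\[
|\Delta_K(x)|\le K\sqrt D\,\rho_0(x)+K^2\sqrt D\,\|\rho_0\|_2 .
\]

Finally, let $\Pi=F(m_K)+\sum_{r\le R}F_r$ be the expansion of $F(\tilde\theta_K)$ from Lemma \ref{lem:taylor}. It is a polynomial of degree at most $R$, and $|F(\tilde\theta_K)-\Pi|\le\rho_0$. Since $F$ is $B$-Lipschitz,
\[
|F(\theta_K)-\Pi|\le\rho:=(1+BK\sqrt D)\,\rho_0+BK^2\sqrt D\,\|\rho_0\|_2 .
\]
By \eqref{eq:rho0} and $D\le M$, we have $\gamma[\rho]\le3BK^3M^22^{-R}$.
\end{proof}

\subsection{Accuracy of the ensemble}\label{app:general}

\begin{proof}[Proof of Theorem \ref{thm:general}]
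For part (a) we bound three errors by $\varepsilon/3$ each.

\smallskip
\textbf{Step 1: time discretization.} Choose
\[
h=\frac{\varepsilon^2}{100B^2\Lambda^2D},\qquad K=\Bigl\lceil\frac1h\log\frac{6B(\Lambda+\sqrt D)}\varepsilon\Bigr\rceil=e^{O(\cL)}.
\]
We have $|\theta_{\min}|\le|\nabla V(0)|\le\Lambda$, so \eqref{eq:ibp} gives $\pi[|\theta|^2]^{1/2}\le\Lambda+\sqrt D$. By (F2) and the Lipschitz bound on $F$,
\[
\bigl|\gamma[F\circ\theta_K]-\pi[F]\bigr|\le\varepsilon/3 .
\]

\smallskip
\textbf{Step 2: exchanging the copies.} Given $R$, let $q$ be as in Proposition \ref{prop:local}, and put $L=\lceil4\cdot10^8B^2q\rceil$ and $\delta=L^{-1/2}$. Let $R$ be the least positive integer with
\[
18\,LBK^3M^2\,2^{-R}\le\varepsilon .
\]
Then $R=O(\cL)$ and $L=O(B^2\cL^2)$.

Let $f$ be a uniformly random polynomial of degree less than $3R$ over $\mathbb Z_Q$, and let $\omega_1,\dots,\omega_{DK}$ be uniform on $(0,1)$, all independent. Define the random vector $X'$ by
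\[
X'(\nu)=z\Bigl(\frac{f(\nu)+\omega_\nu}Q\Bigr).
\]
By polynomial interpolation, the values of $f$ at up to $3R$ distinct points are independent and uniform. So any $3R$ or fewer entries of $X'$ are independent standard Gaussians. Every polynomial of degree at most $3R$ therefore has the same mean under $X'$ as under $X\sim\gamma$. Applying this to $\Pi$ and $\rho$ from Proposition \ref{prop:local}, we find for every $y$ that
\[
\bigl|\E F(\theta_K(y+\delta X'))-\E F(\theta_K(y+\delta X))\bigr|\le2\gamma[\rho]\le\frac{\varepsilon}{3L}.
\]
Let $X_i$ and $X_i'$, $i=1,\dots,L$, be independent copies of $X$ and $X'$. The vector $\delta\sum_iX_i$ has law $\gamma$. We replace $X_i$ by $X_i'$ for one index at a time, conditioning on the other summands. This changes the mean of $F\circ\theta_K$ by at most $\varepsilon/3$ in total.

\smallskip
\textbf{Step 3: rounding.} If every $\omega_\nu$ is replaced by $1/2$, then $\delta\sum_iX_i'$ becomes $\xi^j$ with $j$ uniform on $\{1,\dots,J\}$. The replacement changes an entry of $X'$ by at most $C_0Q^{-1/2}$ in mean, for an absolute constant $C_0\ge1$. Indeed, the cells $1\le f(\nu)\le Q-2$ contribute at most $2z(1-1/Q)/Q$ by monotonicity of $z$. The two outer cells contribute at most $\sqrt{2/Q}+2z(1-1/(2Q))/Q$ by Cauchy--Schwarz.

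Since $G$ is $1$-Lipschitz and $2h\le1$, the function $F\circ\theta_K$ is $B$-Lipschitz for the $\ell^1$ norm. Rounding thus changes its mean by at most $C_0BDK\sqrt{L/Q}$. This is at most $\varepsilon/3$ if $Q$ is the least prime above $(3C_0BDK)^2L/\varepsilon^2$. Then $\log Q=O(\cL)$ and
\[
\log J=3RL\log Q=O(B^2\cL^4),
\]
which proves (a).

\smallskip
For part (b), let $\pi_s\propto e^{-V_s}$. The quantity to be computed is $-\int_0^1\pi_s[\Psi]\,\dd s$. The function $s\mapsto\pi_s[\Psi]$ has derivative $-\operatorname{Var}_{\pi_s}(\Psi)$, which is at most $B^2\Lambda^2$ in absolute value by (F3). The Riemann sum with $n_*$ nodes therefore has error at most $\varepsilon/2$. By (a) applied to $\Psi/\Lambda$, each value $\pi_s[\Psi]$ is approximated up to $\varepsilon/2$.
\end{proof}

\subsection{Priors of arbitrary scale}\label{app:scale}

\begin{proof}[Proof of Theorem \ref{thm:scale}]
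Let $V=V_1$ be as in \eqref{eq:white}. It suffices to compute $\log\int e^{-V}$ up to $O(\eta D)$. Taking $\lceil1/\eta\rceil$ independent copies of the problem multiplies $N$, $D$ and this logarithm by the same factor, so we may assume $\eta D\ge1$. In this proof
\[
\Lambda=1+NB^2,\qquad\cL=\log(4NDB/\eta),\qquad\kappa=\eta/\cL,
\]
and $\zeta$ is a standard Gaussian vector in $\R^D$.

\smallskip
\textbf{Step 1: preconditioning.} The function $(m,A)\mapsto\E V(m+A\zeta)-\log\det A$ is convex for $A\succ0$, and its minimizer is the equilibrium \eqref{eq:equil} with $P_*=A^2$. By \eqref{eq:equil}, this minimizer lies in the convex set $|m|\le NB$, $\Lambda^{-1/2}I\preceq A\preceq I$. On this set the gradient is bounded by $e^{O(\cL)}$ and is given by one-dimensional Gaussian integrals. Projected gradient descent therefore finds, in $e^{O(\cL)}$ operations, a point $(m,A)$ of the set whose value is within $\kappa$ of the minimum.

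Put $W(\theta)=V(m+A\theta)$. It remains to approximate $\log\int e^{-W}$. We have $\nabla^2W\succeq\Lambda^{-1}I$. Since the objective depends only on the Gaussian law, for all $v\in\R^D$ and $T\succ0$,
\begin{equation}\label{eq:opt}
\log\det T\le\E W(v+T\zeta)-\E W(\zeta)+\kappa .
\end{equation}

\smallskip
\textbf{Step 2: smoothing.} In \eqref{eq:opt}, take $T=I/2$ and let $2v$ be the minimizer of $W$. Convexity gives $\E W(\zeta)-\min W\le2D\log2+2\kappa\le3D$. Define $\widetilde W(\theta)=\E W(\theta+\eta\zeta)$. By convexity again,
\begin{equation}\label{eq:smooth}
W\le\widetilde W,\qquad\widetilde W((1-\eta)\theta)\le(1-\eta)W(\theta)+\eta\,\E W(\zeta)\le W(\theta)+3\eta D .
\end{equation}

\smallskip
\textbf{Step 3: the posterior has few long directions.} Let $\bar\theta$ and $\Sigma$ be the mean and covariance of $\pi\propto e^{-W}$. We claim that for $\tau=(C\sqrt\cL)^{-1}$ with $C$ large,
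\begin{equation}\label{eq:order}
\E W(\bar\theta+\tau\Sigma^{1/2}\zeta)\le\pi[W]+1\le\min W+2D .
\end{equation}
The second inequality follows from \eqref{eq:ibp}. For the first, the quadratic part of $W$ has a smaller mean on the left than under $\pi$, because $\tau\le1$.

Now consider one logistic term. Let $X$ be its centred logit under $\pi$, which is log-concave with standard deviation $\varsigma\le B$. By (F4), $\E X_+=\E X_-\ge\varsigma/8$. Let $X'$ be any centred variable with $|X'|\le\varsigma/16$. Then $\E(\pm X'-t)_+\le\E(\pm X-t)_+$ for all $t\ge0$: for $t\ge\varsigma/16$ the left side vanishes, and for smaller $t$ the right side is at least $\varsigma/16$. Hence $\E f(X')\le\E f(X)$ for every convex $f$.

Take for $X'$ a variable with law $\mathcal N(0,\tau^2\varsigma^2)$, clipped at $\pm\varsigma/16$. The logistic loss is $1$-Lipschitz, so clipping changes its mean by at most $Be^{-1/(512\tau^2)}\le1/N$. Summing over the $N$ terms proves \eqref{eq:order}.

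We now use \eqref{eq:opt} with $v=\kappa\bar\theta$ and $T=(1-\kappa)I+\kappa\tau\Sigma^{1/2}$. By convexity and \eqref{eq:order}, $\log\det T\le3\kappa D$. Thus $\log\det(I+\kappa\tau\Sigma^{1/2})\le5\kappa D$, and at most $8\kappa D$ eigenvalues of $\Sigma$ exceed $(\kappa\tau)^{-2}$. All eigenvalues are at most $\Lambda$ by (F3).

By Markov's inequality, the following holds with $\pi$-probability at least $1/2$. The component of $\theta-\bar\theta$ along the eigenvectors with large eigenvalues has squared length at most $4D\Lambda$, and the remaining component has squared length at most $4D(\kappa\tau)^{-2}$. The range of the first component is covered by $e^{O(\kappa D\cL)}=e^{O(\eta D)}$ unit balls. So there is a point $c_0$ with $|c_0|\le e^{O(\cL)}$ such that
\begin{equation}\label{eq:ball}
\pi\bigl(|\theta-c_0|\le r\bigr)\ge e^{-O(\eta D)},\qquad r^2=1+4D(\kappa\tau)^{-2}=O(D\cL^3\eta^{-2}).
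\end{equation}

\smallskip
\textbf{Step 4: adding curvature.} Put $\lambda=\eta D/r^2$ and
\[
\Omega(c)=\log\int\exp\Bigl(-\widetilde W(\theta)-\frac\lambda2|\theta-c|^2\Bigr)\dd\theta .
\]
Then $\Omega\le\log\int e^{-W}$ everywhere. Substituting $\theta\mapsto(1-\eta)\theta$ and using \eqref{eq:smooth} and \eqref{eq:ball}, we get
\[
\Omega((1-\eta)c_0)\ge\log\int e^{-W}-O(\eta D).
\]
It therefore suffices to maximize $\Omega$, up to an error $1$, over a ball of radius $e^{O(\cL)}$.

We have $\nabla\Omega(c)=\lambda(\bar\theta_c-c)$, where $\bar\theta_c$ is the mean of the normalized integrand. By (F3), $-\lambda I\preceq\nabla^2\Omega\preceq0$. Projected gradient ascent thus needs $e^{O(\cL)}$ evaluations of $\bar\theta_c$ and $\Omega(c)$, each to accuracy $e^{-C\cL}$.

\smallskip
\textbf{Step 5: applying Theorem \ref{thm:general}.} The integrand of $\Omega(c)$ is $\exp(-V'_0-\Psi')$. Here $V_0'$ is quadratic with Hessian at least $\lambda I$, and $\Psi'=\sum_n\chi_n(\ip{v_n}\theta)$ with unit vectors $v_n$. The functions $\chi_n$ satisfy $|\chi_n'|\le B$ and $0\le\chi_n''\le B^2$. Moreover, $\chi_n''$ is the convolution of a positive measure of mass at most $B$ with the density of $\mathcal N(0,\eta^2)$.

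Let $g$ be the standard normal density and let $Y\ge1$. Cauchy's estimate on a circle of radius $1/Y$ gives
\[
|g^{(l)}(x)|\le l!\,Y^lg(x)\,e^{|x|/Y+1/2}\le8\,l!\,Y^l\bigl(g(x)+e^{-Y^2/2}\bigr),
\]
where the second inequality follows by treating $|x|\le Y$ and $|x|>Y$ separately. Choose $Y=O(\sqrt\cL)$ such that $B\eta^{-1}e^{-Y^2/2}\le\lambda/N$. Then
\[
|\chi_n^{(l+2)}|\le l!\,(8Y/\eta)^l\,(\chi_n''+\lambda/N),\qquad l\ge1 .
\]
For $s\in[0,1]$, the Hessian of $V'_0+s\Psi'$ dominates $s\sum_n(\chi_n''+\lambda/N)v_nv_n^{\rm T}$. By Cauchy--Schwarz, $V_0'+s\Psi'$ therefore satisfies \eqref{eq:regular} with $\cA=\{8Yv_n/\eta\}_n$.

Rescale $\theta$ by $\lambda^{-1/2}$, so that the Hessians are at least $I$. The potentials are then regular with a constant $\Lambda'=e^{O(\cL)}$. The coordinate functions and $\Psi'/\Lambda'$ are observables. The vectors in $\cA$ have squared length
\[
O\bigl(Y^2\eta^{-2}\lambda^{-1}\bigr)=O(\eta^{-5}\cL^4).
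\]
The functions $\chi_n$ and $\chi_n'$ are evaluated by one-dimensional quadrature, and $\int e^{-V_0'}$ is explicit. By Theorem \ref{thm:general}, each evaluation required in Step 4 costs $\exp(O(\eta^{-5}\cL^8))$ operations.
\end{proof}

\subsection{Bias of the Gaussian equilibrium}\label{app:bias}

\begin{proof}[Proof of Proposition \ref{prop:bias}]
Let $D=N+1$, let $\phi^n=e_n$ be the $n$th coordinate vector, and let $d^n=0$. Give the first $N$ coordinates the prior mean $a$. Then $\pi_{\rm post}$ and $\mu_*$ are product measures. We compare their means in one coordinate as $\tau=e^{a+1/2}\to0$. Uniformly on $\R$,
\[
\sigma(x)=e^x-e^{2x}+O(e^{3x}),\qquad\sigma'(x)=e^x-2e^{2x}+O(e^{3x}).
\]
With $X\sim\mathcal N(a,1)$, integration by parts shows that the posterior mean is
\[
a-\frac{\E\sigma'(X)}{1-\E\sigma(X)}=a-\tau+(2e-1)\tau^2+O(\tau^3).
\]
By \eqref{eq:equil}, the coordinate has mean $m=a-\mu_*[\sigma]$ and variance $P=1/(1+\mu_*[\sigma'])$ under $\mu_*$. Both $\mu_*[\sigma]$ and $\mu_*[\sigma']$ lie in $[0,\tau]$, and inserting this into the expansions shows that both equal $\tau+O(\tau^2)$. Hence $e^{m+P/2}=\tau-\frac32\tau^2+O(\tau^3)$ and $e^{2m+2P}=e\tau^2+O(\tau^3)$, so that
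\[
m=a-\tau+\bigl(e+\tfrac32\bigr)\tau^2+O(\tau^3).
\]
Since $2e-1>e+\frac32$, we can fix $a$, a number $c$ and $\kappa>0$ such that the posterior mean is at least $c+\kappa$ while $m\le c-\kappa$.

Give the last coordinate the prior mean $-c\sqrt N$, and let
\[
\phi=2^{-1/2}\Bigl(e_{N+1}+N^{-1/2}\sum_{n=1}^Ne_n\Bigr).
\]
The logit $\ip\theta\phi$ has mean at least $\kappa\sqrt{N/2}$ under $\pi_{\rm post}$ and at most $-\kappa\sqrt{N/2}$ under $\mu_*$. Its variance is at most $1$ under both measures. Letting $N\to\infty$ proves the claim.
\end{proof}

\end{document}
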